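# A Short Proof of the Delay Bound for Quickest Detection via Implicit Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short, self-contained proof of the detection delay bound of Xu, Yu and Mei for high-dimensional linear regression. One induction controls gradient descent, and one application of Wald's identity covers every change point. We also show that the published bound is false when the truncation forces more coordinates away from zero than the signal has. For that case we prove the bound with the correct leading term, and we give a small change to the truncation that restores the published one.**

## I. Introduction

In this paper, we revisit the main theorem of Xu, Yu and Mei [1]. Blocks of data $(y_t,X_t)\in\mathbb R^m\times\mathbb R^{m\times p}$ arrive from the model
$$y_t=X_t\beta_t+\epsilon_t, \tag{1}$$
and $\beta_t$ jumps at an unknown time from $0$ to an unknown vector $\beta^*$ with $s^*$ nonzero entries. The stopping time $T_{\rm IR}$ of [1] is a CUSUM with threshold $A$, in which $\beta^*$ is estimated by early-stopped gradient descent and truncated to $s\ge s^*$ coordinates. Let $D$ be its worst-case conditional delay and $I$ the Kullback–Leibler information of a block. Theorem 4.3 of [1] asserts that, for $m\ge C_4\log p$,
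$$D\le \frac AI+\frac{C_1m}{I}\sqrt D+\frac{C_2\sqrt{A/I}}{I}+C_3, \tag{2}$$
with constants independent of $m$, $p$ and $A$.

We prove (2), with $C_2=C_3=0$, in every case in which it is true. For the truncation printed in [1], it is true when $s=s^*$ and false when $s>s^*$. If the lower threshold of the truncation is applied only to the largest coordinate, it is true for all $s\ge s^*$. One proof covers both truncations.

The closest earlier argument is the sketch in [1], which defers the complete proof; we have not seen the supplementary material mentioned there. The sketch splits $T_{\rm IR}$ into sequential tests, following Page [2], and we keep this decomposition. Estimating from the data since the last reset appears in Lorden and Pollak [3]. Charging the accumulated estimation error in Wald's identity goes back to Robbins and Siegmund [4], see also [5], and our standard bound on the overshoot is also used in [6]. The view of gradient descent as a family of perturbed monotone scalar recursions comes from [7], see also [8], and entrywise conditions on the design appear in [9].

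The simplification has three sources.

- A crude estimation rate, $n^{-1/4}$ from $n$ blocks, suffices. It follows from a single invariant, so the recovery theorems of [7]–[9] are not needed.
- Each pre-change step avoids an alarm with probability at least $1/2$. This disposes of the conditioning on no false alarm, for which [1] invokes a separate lemma.
- The test that straddles the change and the tests that follow it obey the same inequality, so they need only one analysis.

No lemma of [1] is used. The only external tools are Bernstein's inequality and textbook martingale facts.

Section II sets up the problem and Section III describes the algorithm. Section IV states the results, Section V gives an example, and Section VI contains all proofs.

## II. Problem Formulation and Background

### A. Mathematical Formulation

In (1), let $p\ge2$, let the entries of $X_t$ be $N(0,1)$ and those of $\epsilon_t$ be $N(0,\sigma^2)$, all independent. Under $\mathsf P_\nu$ we have $\beta_t=0$ for $t\le\nu$ and $\beta_t=\beta^*\neq0$ for $t>\nu$. Write $T=T_{\rm IR}$ and
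$$d_\nu=\mathsf E_\nu[T-\nu\mid T>\nu],\qquad D=\sup_{\nu\ge1}d_\nu,\qquad I=\frac{m\|\beta^*\|_2^2}{2\sigma^2},\qquad b=\|\beta^*\|_\infty .$$

### B. Review of Implicit Regularization

For data $(y,X)$ obtained by stacking $n$ blocks, put $g(\beta)=X^\top(X\beta-y)/(nm)$. Gradient descent with step size $\eta$ in the parametrization $u\circ u-v\circ v$, where $\circ$ is the entrywise product, reads
$$w_\ell=u_\ell\circ u_\ell-v_\ell\circ v_\ell,\qquad u_{\ell+1}=u_\ell\circ(1-4\eta g(w_\ell)),\qquad v_{\ell+1}=v_\ell\circ(1+4\eta g(w_\ell)). \tag{3}$$
It starts with entries in $[-\alpha,\alpha]$ and returns $w_L$ after $L$ iterations.

## III. Implicit Regularization-Based Quickest Detection

We describe the algorithm of [1] in terms of *cycles*, the stretches between successive resets. At time $t$, let $M(t)$ be the time of the last reset and let $n=t-M(t)-1$ be the window length. Initially $M(1)=0$ and $W_0=0$. All tuning parameters are positive, as in [1, Sec. III].

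### A. Estimators $\hat\beta_t$

If $n=0$, set $\hat\beta_t=0$. Otherwise run (3) on blocks $M(t)+1,\dots,t-1$ with
$$\alpha=\frac{\alpha_0}{\sqrt n},\qquad \eta=\eta_0,\qquad L=\frac{\log(1/\alpha)}{\eta\lambda_n},\qquad\text{where}\quad\lambda_n=\frac{\sigma}{c_Ln^{1/4}}\sqrt{\frac{\log p}{m}} .$$
Here $L$ may be rounded either way, and the initial entries are fresh independent $\mathrm{Unif}[-\alpha,\alpha]$ variables.

To obtain $\hat\beta_t$, keep the $s$ coordinates of $w_L$ of largest modulus and set the others to zero. Lower any modulus above $C\sigma$ to $C\sigma$. Among the $r$ largest coordinates, raise any modulus below $c\sigma$ to $c\sigma$. Signs are kept, zero counts as positive, and ties are broken by index.

**The algorithm of [1] is the case $r=s$.** We allow any $1\le r\le s$.

### B. Monitoring Statistics $W_t$

The log-likelihood ratio of block $t$ is
$$Z_t=\sigma^{-2}\Big(y_t^\top X_t\hat\beta_t-\tfrac12\|X_t\hat\beta_t\|_2^2\Big).$$
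Set $W_t=\max\{W_{t-1}+Z_t,0\}$, except that $W_t=0$ if this value is below $A$ and $n\ge q$. The alarm is raised at $T=\inf\{t:W_t\ge A\}$.

### C. Candidate Change Point $M(t)$

Set $M(t+1)=t$ if $W_t=0$ and $n\ge1$, and $M(t+1)=M(t)$ otherwise. The proviso $n\ge1$ is not printed in [1], but it must be understood. The first step of a cycle has $Z_t=0$, so without it the algorithm would reset at every step and never stop.

## IV. Theoretical Properties

We work under the conditions
$$\alpha_0\le\min\Big\{\frac1{5p^2},\frac{2\lambda_1}{3b^2\sigma^2}\Big\},\qquad \eta_0\le\frac1{20b},\qquad c_L\le c_3, \tag{4}$$
$$c\sigma\le|\beta_i^*|\le C\sigma\ \text{ whenever }\beta^*_i\ne0,\qquad s\ge s^*,\qquad q=c_5e^{c_4A}. \tag{5}$$
These are conditions (14)–(17) of [1], less some restrictions that we do not need. The constant $c_3>0$ is chosen in Section VI and depends only on $s,c,C$. The constants $c_4,c_5>0$ are arbitrary.

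After the change, an estimate $\beta$ gives the increment $Z_t$ the mean
$$\mu(\beta)=I-\frac{m}{2\sigma^2}\|\beta-\beta^*\|_2^2 .$$
A truncated estimate has at least $(r-s^*)_+$ coordinates of modulus at least $c\sigma$ outside the support of $\beta^*$. Its drift $\mu$ is therefore at most
$$J=I-\tfrac12mc^2(r-s^*)_+ .$$
In particular, $J=I$ exactly when $r\le s^*$.

The constants $K,K_0,C_1,C_4$ depend only on $\sigma,s,c,C,c_L,c_4,c_5$ and the ratio $J/m$. They do not depend on $m,p,A,\nu,\alpha_0$ or $\eta_0$. The value of $K$ may change from line to line.

Our first lemma is deterministic.

*Lemma 4.1:* Let $\theta\in\mathbb R^p$ have at most $s$ nonzero entries, with $\|\theta\|_\infty\le b$. Let
$$\eta\le\frac1{20b},\qquad 0<\lambda\le b,\qquad \alpha\le\min\Big\{\frac1{5p^2},\ b,\ b^{-1/4},\ \Big(\frac\lambda{60}\Big)^{2/3}\Big\},$$
and let $L$ be within $1$ of $\log(1/\alpha)/(\eta\lambda)$. Suppose that

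(a) $\|g(\beta)-(\beta-\theta)\|_\infty\le\lambda/60$ whenever $\|\beta\|_1\le3sb$;

(b) $|u_{0,i}|,|v_{0,i}|\ge\alpha^7$ whenever $\theta_i\ne0$.

Then the output of (3) satisfies $\|w_L-\theta\|_\infty\le8\lambda$.

The second lemma shows that the drift approaches $J$, even when the window contains some pre-change data.

*Lemma 4.2:* Assume (4), (5) and $J>0$. There are constants $C_4$ and $K_0\ge1$ with the following property. Let $m\ge C_4\log p$, and let $\hat\beta$ be computed from a fixed window of $n$ blocks, of which $k\ge0$ are pre-change. If $n>K_0k^2$, then
$$\mathsf P\Big(\mu(\hat\beta)<J-\frac J{2\sqrt n}\Big)\le\frac1{8n^3}.$$

We can now state the delay bound.

*Theorem 4.3:* Assume (4), (5) and $J>0$. There are constants $K,C_4$ such that, for all $m\ge C_4\log p$ and all $A>0$, the delay $D$ is finite and
$$D\le\frac AJ+K\sqrt D. \tag{6}$$
If $r\le s^*$, then $J=I$ and (2) holds with $C_2=C_3=0$.

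The leading term cannot be improved.

*Proposition 4.4:* Under (5), whatever the sign of $J$, the delay is finite and $A\le J_+D+K\sqrt{mD}$. Consequently, if $r>s^*$, then for any fixed $m,p,C_1,C_2,C_3$, inequality (2) fails for all large $A$.

We close the section with three remarks.

1) For the algorithm of [1], where $r=s$, these results show that (2) holds if and only if $s=s^*$. For $s>s^*$ and $J>0$, the correct statement is (6).

2) Taking $r=1$ gives (2) for every $s\ge s^*$, without knowledge of $s^*$.

3) Solving (6) gives the explicit bound $D\le A/J+K\sqrt{A/J}+K^2$.

## V. A Numerical Example

Take $\sigma=1$ and $\beta^*=(1,1,1,1,0,\dots,0)^\top$, the signal simulated in [1]. Let $c=C=1$ and $s=5$, and choose the other parameters as in [1, Thm. 4.3], with $m$ fixed and large. Then $I=2m$, so (2) predicts a delay of at most $(1+o(1))A/(2m)$ as $A\to\infty$.

With $r=5$ we have $J=3m/2$, and Theorem 4.3 and Proposition 4.4 give $D\sim 2A/(3m)$. This exceeds the prediction by one third. With $r=1$ they give $D\sim A/(2m)$.

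## VI. Technical Details

*Proof of Lemma 4.1:*

Put $h=4\eta$ and $\omega=\lambda/60$. Then $hb\le1/5$ and
$$3\log(1/\alpha)\le h\lambda L\le5\log(1/\alpha).$$
The map $F_\rho(x)=x\,(1+h(\rho^2-x^2))$ satisfies
$$F_\rho(x)-\rho=(x-\rho)\big(1-hx(x+\rho)\big). \tag{7}$$
For $x,\rho\in[0,\sqrt{2b}]$ the last factor is positive, so $F_\rho(x)$ lies on the same side of $\rho$ as $x$.

The signs of the initial entries do not affect $w_\ell$, so take them nonnegative. We claim that, for $\ell\le L$ and every $i$ with $\theta_i\ge0$,
$$0\le u_{\ell,i}\le\sqrt{\theta_i+2\omega},\qquad 0\le v_{\ell,i}\le\alpha e^{3h\omega\ell}, \tag{8}$$
and that the same holds with $(v,u,-\theta)$ in place of $(u,v,\theta)$ when $\theta_i\le0$. This is true for $\ell=0$, since $\alpha^2\le\omega$.

Assume the claim at step $\ell$. As $e^{3h\omega L}\le\alpha^{-1/4}$, the second bound in (8) gives $v_{\ell,i}^2\le\alpha^{3/2}\le\omega$. When $\theta_i=0$ this applies to $u_{\ell,i}$ as well. Hence $\|w_\ell\|_1\le2sb+p\alpha^{3/2}\le3sb$, and (a) applies to $w_\ell$.

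By symmetry, consider a coordinate with $\theta_i\ge0$, and drop the indices. By (a) and (8),
$$u^2-\theta-2\omega\ \le\ g\ \le\ u^2-\theta+\omega\ \le\ 3\omega. \tag{9}$$
Thus $h|g|\le 2hb<1$, and the next values $u',v'$ are nonnegative. The upper bound in (9) gives $v'\le e^{3h\omega}v$. The lower bound and (7) give $u'\le F_\rho(u)\le\rho$ for $\rho=\sqrt{\theta+2\omega}$. This proves the claim.

It follows that $-\omega\le w_L\le\theta+2\omega$ in this coordinate, which suffices if $\theta\le7\lambda$. Otherwise let $\rho=\sqrt{\theta-7\lambda}$. By (9),
$$u'\ge F_\rho(u)+6h\lambda u .$$
So once $u\ge\rho$, it remains so, by (7). While $u<\rho$, we have $u'\ge(1+6h\lambda)u\ge e^{3h\lambda}u$, since $6h\lambda\le2$. By (b), this cannot last for all $L$ steps without reaching $\rho$, because $\alpha^7e^{3h\lambda L}\ge\alpha^{-2}\ge\sqrt b>\rho$. Hence $u_L\ge\rho$ and $w_L\ge\theta-7\lambda-\omega$. □

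*Proof of Lemma 4.2:*

We apply Lemma 4.1 with $\theta=(1-k/n)\beta^*$ and $\lambda=\lambda_n$. By (4), $\alpha\le K\lambda$, while $\lambda\le\lambda_1\le\sigma/(c_L\sqrt{C_4})$. So the numerical hypotheses of that lemma hold when $C_4$ is large.

The matrix $X^\top X/(nm)$ has the identity as its mean, and the vector $X^\top y/(nmb)$ has mean $\theta/b$. Each of their entries is an average of $nm$ independent products of two centered Gaussians with variances at most $s+c^{-2}$. By Bernstein's inequality [10, Lemma 2.7.7 and Cor. 2.8.3], such an average deviates from its mean by more than $\delta\in(0,1]$ with probability at most $2e^{-\kappa nm\delta^2}$, where $\kappa>0$ depends only on $s$ and $c$.

Take $\delta=\lambda/(240sb)$ and $c_3=\sqrt{\kappa/10}/(240sC)$, so that $\kappa nm\delta^2\ge10\sqrt n\log p$. If no entry deviates by more than $\delta$, the left side of (a) is at most $\delta(3sb+b)\le\lambda/60$. Hence (a) fails with probability at most
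$$4p^{2-10\sqrt n}\le4\cdot2^{-8\sqrt n}\le\frac1{16n^3}.$$
Condition (b) fails with probability at most $2p\alpha^6=2p\alpha_0^6/n^3\le1/(16n^3)$.

When both conditions hold,
$$\|w_L-\beta^*\|_\infty\le8\lambda_n+\frac{bk}n\le\zeta:=\big(8\lambda_1+C\sigma K_0^{-1/2}\big)n^{-1/4}.$$
Choose $C_4$ and $K_0$ so large that $\zeta<c\sigma/2$ and $s\zeta^2/\sigma^2\le (J/m)/\sqrt n$. The $s^*$ largest coordinates of $w_L$ are then those in the support of $\beta^*$. They have the correct signs, so truncation does not increase their errors. Of the other retained coordinates, $(r-s^*)_+$ are raised to modulus $c\sigma$ and the rest are unchanged. Therefore
$$\mu(\hat\beta)\ge J-\frac{ms\zeta^2}{2\sigma^2}\ge J-\frac J{2\sqrt n}.\qquad\square$$

*Proof of Theorem 4.3:*

Regard the $\mathrm{Unif}[-1,1]$ variables that are rescaled to initialize $\hat\beta_{t+1}$ as part of block $t$. Let $\mathscr F_t$ be generated by the first $t$ blocks, so that $\hat\beta_t$ is $\mathscr F_{t-1}$-measurable.

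For $t>\nu$ and given $\mathscr F_{t-1}$, the increment $Z_t$ is a sum of $m$ independent terms. These have bounded second moments, because $\|\hat\beta_t\|_2$ and $\|\beta^*\|_2$ are at most $\sqrt s\,C\sigma$. Thus
$$\mathsf E_\nu[Z_t\mid\mathscr F_{t-1}]=\mu(\hat\beta_t),\qquad|\mu(\hat\beta_t)|\le Km,\qquad \mathrm{Var}_\nu(Z_t\mid\mathscr F_{t-1})\le Km. \tag{10}$$

For $t\le\nu$ and given $\mathscr F_{t-1}$ and $X_t$, the increment is $N(-V/2,V)$ with $V=\|X_t\hat\beta_t\|_2^2/\sigma^2$. It is therefore positive with probability at most $1/2$. If the window is nonempty, then $\|\hat\beta_t\|_2\ge c\sigma$, so for large $C_4$,
$$\mathsf E_\nu[e^{Z_t/2}\mid\mathscr F_{t-1}]=\mathsf E_\nu[e^{-V/8}\mid\mathscr F_{t-1}]\le(1+c^2/4)^{-m/2}\le\tfrac1{16}. \tag{11}$$

**Step 1: The cycle in progress has few bad windows.** Fix $\nu\ge0$ and write $\mathsf P',\mathsf E'$ for $\mathsf P_\nu,\mathsf E_\nu$ conditioned on $T>\nu$.

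For $0\le k\le\nu$, consider a cycle that starts with block $\nu-k+1$ and is continued forever without resets. Let $\hat\beta^{(n)}$ be its estimate at window length $n$. Let $S_n$ be the sum of its increments at window lengths up to $n$, with $S_{-1}=S_0=0$. Call $n\ge0$ *bad* if
$$n\le K_0k^2\qquad\text{or}\qquad\mu(\hat\beta^{(n)})<J-\frac J{2\sqrt n}.$$
Let $N_k$ be the number of bad $n$, and note that $N_k\ge k$. Let $N$ be $N_k$ evaluated at $k=k_\nu:=\nu-M(\nu+1)$. We show that $\mathsf E'N\le K$.

Put $E_k=\{S_{k-1}\ge0\}$. This event involves only pre-change increments, so (11) and Markov's inequality give $\mathsf P_\nu(E_k)\le16^{1-k}$. By Cauchy–Schwarz and Lemma 4.2,
$$\mathsf E_\nu[N_k\mathbf 1_{E_k}]\le4^{1-k}\sum_{n\ge0}\mathsf P_\nu(n\text{ is bad})^{1/2}\le4^{1-k}(K_0k^2+2).$$

The event $\{T>\nu,\ k_\nu=k\}$ is contained in $\{T>\nu-k\}\cap E_k$, and $\{T>\nu-k\}$ is independent of $N_k\mathbf 1_{E_k}$. An alarm requires a positive increment, so $\mathsf P_\nu(T>\nu)\ge2^{-k}\,\mathsf P_\nu(T>\nu-k)$. Hence
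$$\mathsf E'N\le\sum_{k\ge0}2^k\,4^{1-k}(K_0k^2+2)\le K. \tag{12}$$

**Step 2: One inequality for every cycle.** Let the cycle containing time $\nu+1$ end at time $\nu+\tau$, so that $1\le\tau\le q+2$. Put $e_\nu=\mathsf E'\tau$, and let $\pi_\nu$ be the $\mathsf P'$-probability that this cycle ends in an alarm. We bound the mean of $\Sigma=Z_{\nu+1}+\dots+Z_{\nu+\tau}$ from both sides.

The sum of $1/(2\sqrt n)$ over at most $\tau$ distinct positive integers is at most $\sqrt\tau$. So optional stopping (Wald's identity), (10) and (12) give
$$\mathsf E'\Sigma=\mathsf E'\sum_{t=\nu+1}^{\nu+\tau}\mu(\hat\beta_t)\ge\mathsf E'\big[J\tau-J\sqrt\tau-KmN\big]\ge Je_\nu-Km\sqrt{e_\nu}.$$

In the other direction, $\Sigma\le W_{\nu+\tau-1}+Z_{\nu+\tau}\le A+|Z_{\nu+\tau}|$. Moreover, $\Sigma\le0$ unless the cycle ends in an alarm or its window length reaches $q$. The latter implies $N+\tau\ge k_\nu+\tau\ge q$. Thus
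$$\mathsf E'\Sigma\le A\pi_\nu+A\,\mathsf P'(N+\tau\ge q)+\mathsf E'|Z_{\nu+\tau}|.$$
A probability is at most its square root, and $A^2/q\le K$ by (5). Markov's inequality, (12) and (10) therefore give
$$A\,\mathsf P'(N+\tau\ge q)\le A\sqrt{\frac{\mathsf E'[N+\tau]}q}\le K\sqrt{e_\nu},\qquad
\mathsf E'|Z_{\nu+\tau}|\le\Big(\mathsf E'\sum_{t=\nu+1}^{\nu+\tau}Z_t^2\Big)^{1/2}\le Km\sqrt{e_\nu}.$$
Combining the two sides and dividing by $J$, a constant multiple of $m$, we obtain
$$e_\nu\le\frac AJ\,\pi_\nu+K\sqrt{e_\nu}\qquad\text{for all }\nu\ge0. \tag{13}$$

**Step 3: A post-change cycle raises the alarm with probability at least $1/2$.** Let $\nu=k=0$. By Lemma 4.2, with probability at least $3/4$ we have $\mu(\hat\beta^{(n)})\ge J/2$ for all $n\ge1$.

Put $\xi_n=S_n-S_{n-1}-\mu(\hat\beta^{(n)})$ and $Y_n=\sum_{i=1}^n\xi_i/i$. By (10), $Y$ is a martingale with $\mathsf E_0Y_n^2\le Km$. For large $C_4$, Kolmogorov's maximal inequality gives
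$$\mathsf P_0\big(\sup_n|Y_n|>J/8\big)\le Km/J^2\le1/4.$$
Outside this event, $\sum_{i=1}^n\xi_i=nY_n-\sum_{i=1}^{n-1}Y_i\ge-nJ/4$ for all $n$.

So with probability at least $1/2$, we have $S_n\ge nJ/4$ for all $n\ge1$. The statistic then never falls to zero. For $n\ge q$ we also have $S_n\ge c_4c_5AJ/4\ge A$, once $C_4$ is large. The cycle therefore ends in an alarm, and $\pi_0\ge1/2$.

**Step 4: Summing over cycles.** After a post-change reset, the algorithm starts afresh on independent post-change blocks. Hence
$$d_0=e_0\sum_{j\ge0}(1-\pi_0)^j=\frac{e_0}{\pi_0}<\infty,\qquad d_\nu=e_\nu+(1-\pi_\nu)d_0 .$$
Dividing (13) at $\nu=0$ by $\pi_0$ gives $d_0\le A/J+K\sqrt{2d_0}$. Adding $1-\pi_\nu$ times this inequality to (13),
$$d_\nu\le\frac AJ+K\sqrt{e_\nu}+K(1-\pi_\nu)\sqrt{2d_0}\le\frac AJ+3K\sqrt{d_\nu}.$$
Each $d_\nu$ is finite, so $\sqrt{d_\nu}\le\sqrt{A/J}+3K$. Thus $D<\infty$, and taking the supremum over $\nu$ proves (6).

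Finally, $m/I\ge2/(sC^2)$ by (5). When $J=I$, the term $K\sqrt D$ in (6) is therefore at most $(C_1m/I)\sqrt D$ with $C_1=KsC^2/2$, which gives (2). □

*Proof of Proposition 4.4:*

Fix $A,m,p$. At least one of any two consecutive steps has a nonempty window. At such a step, $\hat\beta_t$ lies in the compact set $\{c\sigma\le\|\beta\|_2\le\sqrt s\,C\sigma\}$. On this set, the post-change conditional probability that $Z_t\ge A$ is a positive continuous function of $\hat\beta_t$, and so it is bounded away from zero. Hence $D<\infty$.

Take $\nu=1$, and note that $T>1$ because $Z_1=0$. Let $R_t=\sum_{i=2}^t(Z_i-\mu(\hat\beta_i))$. The value $W_T\ge A$ is a sum of consecutive increments, and $\mu(\hat\beta_i)\le J_+$ for all $i$. Therefore
$$A\le J_+(T-1)+2\max_{1\le t\le T}|R_t| .$$
By (10), which uses only (5), and Doob's $L^2$ inequality, the maximum has mean at most $K\sqrt{md_1}$. Since $d_1\le D$, this proves $A\le J_+D+K\sqrt{mD}$.

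If (2) held along a sequence $A\to\infty$, then $D\le(1+o(1))A/I$ along that sequence. The inequality just proved would force $J_+\ge I$, which is false when $r>s^*$. □
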